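\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\step}[1]{\medskip\noindent\textbf{#1.} }

\title{\bf One-shot inner bounds, tight up to logarithmic terms,\\ for the quantum multiple access channel\\ with limited entanglement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study entanglement transmission over one use of a finite dimensional quantum multiple access channel (QMAC) with $k$ senders, where sender $i$ shares $E_i$ ebits with the receiver. We prove an inner bound and an outer bound that consist of the same $3^k-1$ inequalities, with a union over mixed product control states. At every error level the two bounds differ only by $\delta$ in the error and by an additive term $\sum_i\log(1+E_i)+O(k\log(2k/\delta))$. For a fixed control state the coefficient of $\log(1+E_i)$ cannot be lowered, already for one sender. The inequalities may also be smoothed separately, at the price of a factor $2^{O(k)}$ in the error. Earlier inner bounds for this problem lose a square root in the error, as well as the entanglement spread of the control state. We remove the first loss and replace the second by the logarithmic term above. In the iid setting we obtain error exponents of Gallager's form. For correlated phase flip channels they give the exact reliability function under a critical rate condition, at arbitrary entanglement rates.
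\end{abstract}

\section{Introduction}

In a multiple access channel several independent senders communicate with one receiver. Its classical capacity region was found by Ahlswede and Liao \cite{Ahl,Liao}, and has one constraint for each nonempty set of senders. Yard, Hayden and Devetak \cite{YHD} found the regularised region for sending quantum information over an unassisted quantum multiple access channel (QMAC). Hsieh, Devetak and Winter \cite{HDW} did the same for unlimited entanglement. These are results about many independent and identical (iid) channel uses.

For a single channel use with limited entanglement, Dupuis \cite{Dup} treated one sender. Chakraborty, Nema and Sen \cite{CNS} used rate splitting to obtain the first smooth inner bound for two senders. Their region is a curved part of the expected pentagon. Colomer and Winter \cite{CW} then obtained the whole polytope for $k$ unassisted senders, using a telescoping argument found independently by Cheng, Gao and Berta \cite{CGB}. Sen \cite{Sen24} extended this to limited entanglement, and his is the best inner bound we know for the problem. Write $Q_i$ and $E_i$ for the numbers of message qubits and ebits of sender $i$, and $Z$ for the environment. Up to $O(\log(1/\epsilon))$ terms, the polytope is
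\begin{equation}\label{eq:old}
Q_i+E_i\le H^\epsilon_{\min}(A_i),\qquad \sum_{i\in S}(Q_i-E_i)\le H^\epsilon_{\min}(A_S|Z)\quad(\emptyset\ne S\subseteq[k]).
\end{equation}

Two losses remain in these results. First, they establish decoupling in trace norm and then apply Uhlmann's theorem, so smoothing by $\epsilon$ gives a final distance of order $\sqrt\epsilon$ at best. Second, when entanglement is plentiful, \eqref{eq:old} bounds $2Q_i$ by a sum of two min-entropies. This sum can be far below the one-shot mutual information if the state of $A_i$ has a widely spread spectrum. The authors of \cite{CNS} already observed that their bounds appear weaker than those known for unlimited entanglement.

Our main result, Theorem~\ref{thm:main}, addresses both losses. It has one inequality for each pair of disjoint sets $T,U$ of senders, not both empty:
\begin{equation}\label{eq:new}
2\sum_{i\in T}Q_i+\sum_{i\in U}(Q_i-E_i)\le I(T,U).
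\end{equation}
Here $I(T,U)$ is a single smoothed quantity. It treats the senders in $T$ as a mutual information does, and those in $U$ as a coherent information does. With error meaning one minus the entanglement fidelity, we prove the following.
\begin{enumerate}
\item Every code of error $\epsilon$ satisfies \eqref{eq:new} for some mixed product control state, with one common smoothing of size $\epsilon$. Conversely, if these inequalities hold with slack $\sum_i\log(1+E_i)+4k\log(64k/\delta)$, then a code of error at most $\epsilon+\delta$ exists.
\item If each inequality is smoothed separately and holds with slack $\sum_i\log(1+E_i)+\log(1/\epsilon)+2k\log(16k)$, then error $O(9^k\epsilon)$ is achievable. This is a separate statement, since simultaneous smoothing is impossible in general \cite{Col}.
\item Both achievability statements become false, already for $k=1$, if $\log(1+E_i)$ is multiplied by a constant less than one (Proposition~\ref{prop:example}).
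\end{enumerate}
We also show that the polytope \eqref{eq:old}, smoothed in purified distance, is achievable with final purified distance $O(3^{k/2}\epsilon)$ (Corollary~\ref{cor:old}). With sufficiently many ebits our bound gives the hypothesis testing region known for unlimited entanglement \cite{Sen18,Wil}, up to doubly logarithmic terms in the dimensions and terms depending on $k$ and $\epsilon$ (Corollary~\ref{cor:ea}).

There are two ingredients. One is a multi-sender decoupling lemma for the squared Bures distance. The other is a flattening of each sender's spectrum down to the level that her ebits can support.

\paragraph{Related Works:}
For one sender, decoupling without the square root loss was proved by Berta, Cheng and Yao \cite{BCY}. They also obtained the unassisted Gallager exponent and its tightness for dephasing channels; see also Cheng \cite{Che}. Our functional $\Psi$ is a close relative of the measured smooth collision divergence of Regula and Tomamichel \cite{RT}. Shteyner, Gangwar and Gour \cite{SGG} use a fidelity achieving measurement to bound single-sender decoupling errors by a quadratic divergence. We combine these ideas with the mean zero decomposition of \cite{CW,CGB}, applied to a dual variable.

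Dividing a spectrum into dyadic classes is a technique of Berta, Christandl and Renner \cite{BCR}. Flattening by an ancilla appears in Anshu and Jain \cite{AJ}, who use embezzling states where we have only ebits. Our outer bound is a direct adaptation of the meta-converse of Matthews and Wehner \cite{MW}. The example in Proposition~\ref{prop:example} rests on entanglement spread, a known obstacle to channel simulation with ebits \cite{BDHSW}.

\section{Organisation of the Paper}
Section~\ref{sec:prelim} fixes notation and lists the known facts that we use. Section~\ref{sec:defs} defines codes and our information quantities. Section~\ref{sec:dec} develops decoupling and a first coding theorem. Section~\ref{sec:flat} adds flattening and proves the main theorem. Section~\ref{sec:iid} treats the iid setting. Two auxiliary lemmas are proved in the appendix.

\section{Preliminaries}\label{sec:prelim}
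\subsection{Notation}
All spaces are finite dimensional and logarithms are to base two. We use the following conventions.
\begin{enumerate}
\item $\pi$ is a maximally mixed state and $\Phi$ is a maximally entangled state. Vectors need not be normalised, and $\varphi^X$ is the marginal of $\ket\varphi\bra\varphi$ on $X$.
\item For $S\subseteq[k]$, a subscript $S$ denotes a tensor product of systems or operators, a product of dimensions, or a sum of rates. Thus $A_S=\bigotimes_{i\in S}A_i$ and $Q_S=\sum_{i\in S}Q_i$. We write $A$ for $A_{[k]}$, and similarly for other systems and operators.
\item Identity factors are often omitted. Inverses are taken on supports. Purifying systems are enlarged whenever necessary.
\item For $\rho,\sigma\ge0$, the fidelity and the Bures distance are
\[
F(\rho,\sigma)=\norm{\sqrt\rho\sqrt\sigma}_1,\qquad B(\rho,\sigma)^2=\Tr\rho+\Tr\sigma-2F(\rho,\sigma).
\]
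\end{enumerate}

\subsection{Entropic Quantities}
Set $H_{\min}(X|Z)_\omega=-\log\min\{\Tr\sigma:\omega^{XZ}\le I\otimes\sigma^Z\}$. For a state $\rho$, the smooth version $H_{\min}^\epsilon(X|Z)_\rho$ is the maximum of this quantity over subnormalised $\omega$ with $1-F(\rho,\omega)^2\le\epsilon^2$. The hypothesis testing, Petz and sandwiched divergences are
\begin{gather*}
D_H^\epsilon(\rho\|\sigma)=-\log\min\{\Tr\Lambda\sigma:0\le\Lambda\le I,\ \Tr\Lambda\rho\ge1-\epsilon\},\\
D_\alpha(\rho\|\sigma)=\frac{\log\Tr\rho^\alpha\sigma^{1-\alpha}}{\alpha-1},\qquad
\widetilde D_\alpha(\rho\|\sigma)=\frac{\log\Tr\big(\sigma^{\frac{1-\alpha}{2\alpha}}\rho\,\sigma^{\frac{1-\alpha}{2\alpha}}\big)^\alpha}{\alpha-1}.
\end{gather*}
We use the usual support conventions and the limits at $\alpha=1$. For $\alpha\ge1/2$, $\widetilde D_\alpha$ obeys data processing \cite{Tom}.

\subsection{Useful Facts}
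\begin{fact}[Fidelity; see \cite{Tom,FC}]\label{fact:fid}
Let $\rho,\sigma\ge0$.
\begin{enumerate}
\item (Uhlmann) Given a purification $a$ of $\rho$, the minimum of $\norm{a-b}$ over purifications $b$ of $\sigma$ is $B(\rho,\sigma)$. At the minimum, $\langle a|b\rangle=F(\rho,\sigma)$.
\item (Fuchs and Caves) Some POVM $\{\Lambda_x\}$ satisfies $F(\rho,\sigma)=\sum_x\sqrt{\Tr\Lambda_x\rho\,\Tr\Lambda_x\sigma}$.
\item $F(XX^\dagger,YY^\dagger)=\norm{X^\dagger Y}_1$. The fidelity does not decrease under partial traces or when an argument is increased in the operator order.
\end{enumerate}
\end{fact}

\begin{fact}[Duality of min- and max-entropy \cite{KRS}]\label{fact:dual}
For every vector $\varphi$ on $XYZ$, with $\tau$ ranging over states,
\[
\max_\tau F(\varphi^{XY},I^X\otimes\tau^Y)^2=\min\{\Tr\sigma:\varphi^{XZ}\le I^X\otimes\sigma^Z\}.
\]
\end{fact}

\begin{fact}[R\'enyi duality \cite{HT}]\label{fact:renyi}
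Let $\psi$ be a pure state on $XYZ$, let $\kappa^X>0$ and let $0<s<1$. With minima over states,
\begin{align*}
\min_\tau\widetilde D_{1/(1+s)}(\psi^{XY}\|\kappa\otimes\tau)&=-\min_\sigma\widetilde D_{1/(1-s)}(\psi^{XZ}\|\kappa^{-1}\otimes\sigma),\\
\min_\tau D_{1/(1+s)}(\psi^{XY}\|\kappa\otimes\tau)&=-\widetilde D_{1+s}(\psi^{XZ}\|\kappa^{-1}\otimes\psi^Z).
\end{align*}
\end{fact}

The next lemma is a form of the smoothing construction of Datta and Renner \cite{DR}. Its proof is in the appendix.
\begin{lemma}\label{lem:G}
Let $\sigma,\Delta\ge0$ act on $X$ and put $G=\sigma^{1/2}(\sigma+\Delta)^{-1/2}$. Then $G$ is a contraction and $G(\sigma+\Delta)G^\dagger=\sigma$. Moreover, $\norm{(I-G)v}^2\le\Tr\Delta$ for every vector $v$ with $v^X\le\sigma+\Delta$.
\end{lemma}

\section{Entanglement Transmission: Definitions and Previous Work}\label{sec:defs}
\subsection{Codes for the QMAC}
Fix a channel $\mathcal N^{A'_1\cdots A'_k\to C}$ and nonnegative integers $Q_i,E_i$. Put $M_i=2^{Q_i}$, $K_i=2^{E_i}$ and $D_i=M_iK_i$. We also use $M_i$ and $K_i$ to name registers of these dimensions.

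\begin{definition}[Code]
Sender $i$ holds the registers $M_i,K_i$ of $\Phi^{R_iM_i}\otimes\Phi^{K_iK'_i}$. The receiver holds $K'_i$, and $R_i$ is a reference. A $(Q,E)$ code consists of channels $\mathcal E_i^{M_iK_i\to A'_i}$ and $\mathcal D^{K'C\to\hat M}$. Its error is $1-\bra\Phi\sigma\ket\Phi$, where $\sigma^{R\hat M}$ is the final state and $\Phi=\bigotimes_i\Phi^{R_i\hat M_i}$. The least error of a $(Q,E)$ code is $\err(Q,E)$.
\end{definition}

The error is the squared purified distance from the ideal state. In particular, the trace norm error used in \cite{CNS} is at most twice its square root.

\begin{definition}[Control state]
A control state is a product $\bigotimes_i\Omega_i^{A_iA'_i}$ of possibly mixed states. We write $\rho^{AC}$ for its image under $\mathcal N$. Let $\ket{\Omega_i}^{A_iA'_iZ_i}$ be purifications and let $V_{\mathcal N}^{A'\to CZ_0}$ be a Stinespring isometry. We put $Z=Z_0Z_1\cdots Z_k$ and $\ket\psi^{ACZ}=V_{\mathcal N}\bigotimes_i\ket{\Omega_i}$.
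\end{definition}

\subsection{Rate Limited Assistance}
A \emph{pair} $(T,U)$ consists of disjoint subsets of $[k]$ whose union $S=T\cup U$ is nonempty. There are $3^k-1$ pairs. Define
\[
r(T,U)=2Q_T+Q_U-E_U.
\]
\begin{definition}
Fix a control state. For an operator $\omega^{AC}\ge0$ and a pair $(T,U)$, let
\[
I(T,U)_\omega=-\log\max_\tau F\big(\omega,\ \rho^{A_T}\otimes I^{A_U}\otimes\tau^{A_{S^c}C}\big)^2,
\]
where $\tau$ ranges over states. Let $I^\epsilon(T,U)$ be the maximum of $I(T,U)_\omega$ subject to $B(\rho^{AC},\omega)^2\le\epsilon$.
\end{definition}

For $T=\emptyset$ this is the coherent min-information of \cite{CNS}, apart from the smoothing convention. For $U=\emptyset$ it is a R\'enyi mutual information of order $1/2$.

Adding inequalities in \eqref{eq:old} bounds $r(T,U)$ by $\sum_{i\in T}H^\epsilon_{\min}(A_i)+H^\epsilon_{\min}(A_S|Z)$. To see the difference, take one sender and a channel that transmits $m$ qubits perfectly and discards a second input. Use the control state $\Phi\otimes\vartheta$ with $\vartheta$ pure. Then $I(\{1\},\emptyset)_\rho=2m$. The sum of the two unsmoothed min-entropies is smaller by the difference between the max- and min-entropies of a marginal of $\vartheta$. This difference can be arbitrarily large.

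\section{Simultaneous Decoding in Bures Distance}\label{sec:dec}
For $\rho,\sigma\ge0$ define
\[
\Psi(\rho\|\sigma)=\max_{0\le H\le I}\big(2\Tr\rho H-\Tr\sigma H^2\big).
\]
Note that $\Psi(c\rho\|c\sigma)=c\Psi(\rho\|\sigma)$ for $c\ge0$. For a vector $\varphi$ on $ACZ$, write
\[
\Psi_S(\varphi)=\Psi\big(\varphi^{A_SZ}\,\big\|\,2^{E_S-Q_S}I^{A_S}\otimes\varphi^Z\big).
\]
Call sender $i$ \emph{regular} if the multiplicity of every nonzero eigenvalue of $\rho^{A_i}$ is divisible by $D_i$.

\begin{proposition}\label{prop:code}
For every control state and every vector $\varphi$ on $ACZ$,
\[
\sqrt{\err(Q,E)}\le\norm{\psi-\varphi}+\Big(\sum_{S\ne\emptyset}2^{|S|}\Psi_S(\varphi)\Big)^{1/2}+\Big(2\sum_{i\text{ not regular}}\Psi(\rho^{A_i}\|I/D_i)\Big)^{1/2}.
\]
\end{proposition}

We estimate $\Psi$ with the following lemma, proved in the appendix.
\begin{lemma}\label{lem:psi}
\begin{enumerate}
\item[(a)] If $\rho$ is a state and $0\le s\le1$, then $\Psi(\rho\|\sigma)\le2\cdot2^{s\widetilde D_{1+s}(\rho\|\sigma)}$.
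\item[(b)] For vectors $\varphi,\chi$ on $XYZ$ and $\gamma>0$,
\[
\Psi(\varphi^{XZ}\|\gamma^{-1}I\otimes\varphi^Z)\le16\norm{\varphi-\chi}^2+8\gamma\max_\tau F(\chi^{XY},I\otimes\tau^Y)^2.
\]
\end{enumerate}
\end{lemma}

\begin{corollary}\label{cor:old}
Let $0<\epsilon<1$. If all the inequalities \eqref{eq:old} hold for $\psi$ with slack $2\log(1/\epsilon)$, then $\err(Q,E)\le160\cdot3^k\epsilon^2$.
\end{corollary}
\begin{proof}
Each smoothing operator has squared Bures distance at most $2-2\sqrt{1-\epsilon^2}\le2\epsilon^2$ from the relevant marginal of $\psi$. Take $\varphi=\psi$ in Proposition~\ref{prop:code}. By Uhlmann's theorem, Fact~\ref{fact:dual} and Lemma~\ref{lem:psi}(b), every $\Psi$ term is at most $32\epsilon^2+8\epsilon^2$. For the last sum, use a trivial conditioning system and $\gamma=D_i$. Hence $\err\le80(3^k+2k)\epsilon^2$.
\end{proof}

\subsection{Tools: Random Maps and Multi-Sender Decoupling}
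Pad $A_i$ with unused dimensions, which changes none of the $\Psi$ terms, and write $A_i=\mathbb C^{D_i}\otimes\mathbb C^{n_i}$. For a regular sender choose this identification so that $\rho^{A_i}=\pi\otimes\sum_jp_j\ket j\bra j$. Identify $\mathbb C^{D_i}$ with $R_iK'_i$ and define
\[
O_i=\sum_jU_{i,j}\otimes\bra j,\qquad\mathcal T_i(X)=\Tr_{K'_i}O_iXO_i^\dagger,\qquad\Theta_i(X)=\mathcal T_i(X)-\Tr[X]\,\pi^{R_i}.
\]
The $U_{i,j}$ are independent and uniform over a finite group that is a unitary $2$-design and contains the scalar $\sqrt{-1}$. The Clifford group will do. Then $\E O_i^\dagger O_i=I$ and $\E\Theta_i=0$. For a regular sender, $O_i\rho^{A_i}O_i^\dagger=\pi$ for every choice of unitaries.

\begin{lemma}\label{lem:var}
For every operator $X$ on $A_i$, $\E\norm{\Theta_i(X)}_2^2\le\norm X_2^2/K_i$.
\end{lemma}
\begin{proof}
Drop the index $i$ and write $X=\sum_{j,l}X_{jl}\otimes\ket j\bra l$. The contributions of different blocks to $\Theta(X)$ are uncorrelated. For two diagonal blocks this follows from independence and mean zero. In all other cases it follows on multiplying the $U_j$ by independent fourth roots of unity.

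If $j\ne l$, the entries of $U_jX_{jl}U_l^\dagger$ are uncorrelated and have variance $\norm{X_{jl}}_2^2/D^2$. This block contributes $M^2K\norm{X_{jl}}_2^2/D^2=\norm{X_{jl}}_2^2/K$.

If $j=l$, only the traceless part of $X_{jj}$ matters, and it vanishes when $D=1$. For $D>1$, its squared norm is spread equally in expectation over the $D^2-1$ traceless Pauli directions. The partial trace keeps $M^2-1$ of them and multiplies their squared norms by $K$. Finally, $(M^2-1)K/(D^2-1)\le1/K$.
\end{proof}

\begin{lemma}[Multi-sender decoupling]\label{lem:dec}
Let $\mathcal T=\bigotimes_i\mathcal T_i$. For every vector $\varphi$ on $ACZ$,
\[
\E\,B\big(\mathcal T(\varphi^{AZ}),\pi^R\otimes\varphi^Z\big)^2\le\sum_{S\ne\emptyset}2^{|S|}\Psi_S(\varphi).
\]
\end{lemma}
\begin{proof}
Put $\zeta=\varphi^Z$, $\sigma=\pi^R\otimes\zeta$ and $\xi=\mathcal T(\varphi^{AZ})$.

\step{Linearisation}
For $p,q\ge0$ let $h=(\sqrt p-\sqrt q)/(\sqrt p+\sqrt q)$, with $h=0$ if both vanish. Then $h(p-q)=(\sqrt p-\sqrt q)^2\ge qh^2$, and so
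\[
(\sqrt p-\sqrt q)^2\le2h(p-q)-qh^2.
\]
Apply this to each outcome of a POVM $\{\Lambda_x\}$ that attains $F(\xi,\sigma)$, and put $H=\sum_xh_x\Lambda_x$. Then $\norm H_\infty\le1$ and $H^2\le\sum_xh_x^2\Lambda_x$. Thus for every choice of unitaries we have a Hermitian contraction $H$ with
\begin{equation}\label{eq:lin}
B(\xi,\sigma)^2\le2\Tr H(\xi-\sigma)-\Tr\sigma H^2.
\end{equation}

\step{Mean zero decomposition}
Let $\E_i$ average over the unitaries of sender $i$, and put
\[
H_S=\prod_{i\in S}(1-\E_i)\prod_{i\notin S}\E_i\,H.
\]
Then $H=\sum_SH_S$ and $\norm{H_S}_\infty\le2^{|S|}$. The operator $H_S$ depends only on the senders in $S$, and has mean zero in each of them. The same holds for the term indexed by $S$ in
\[
\xi-\sigma=\sum_{S\ne\emptyset}\Theta_S(\varphi^{A_SZ})\otimes\pi^{R_{S^c}}.
\]
A product of two such terms with different index sets has mean zero. Define $H'_S=\Tr_{R_{S^c}}[\pi^{R_{S^c}}H_S]$ and $Y_S=\E\,\Theta_S^\dagger(H'_S)$. Averaging \eqref{eq:lin} and dropping the nonpositive term with $S=\emptyset$ gives
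\begin{equation}\label{eq:split}
\E B(\xi,\sigma)^2\le\sum_{S\ne\emptyset}\big(2\Tr Y_S\varphi^{A_SZ}-\E\Tr\sigma H_S^2\big).
\end{equation}

\step{Two bounds on $Y_S$}
Since $\E_iH'_S=0$ for $i\in S$, we have $Y_S=\E\,\mathcal T_S^\dagger(H'_S)$. The maps $\mathcal T_S^\dagger$ are completely positive and $\E\mathcal T_S^\dagger(I)=I$. Therefore $Y_S$ is Hermitian and $\norm{Y_S}_\infty\le2^{|S|}$.

Next regard $\Theta_i$ as a linear map between Hilbert spaces, from matrices with norm $\norm\cdot_2$ to random matrices with norm $(\E\norm\cdot_2^2)^{1/2}$. By Lemma~\ref{lem:var} its squared norm is at most $1/K_i$. By independence, $\Theta_S\otimes\mathrm{id}^Z$ is a tensor product of such maps with an identity, so its squared norm is at most $1/K_S$. Its adjoint is $X\mapsto\E\Theta_S^\dagger(X)$. Applying the adjoint to $H'_S\zeta^{1/2}$ gives
\[
\Tr\zeta Y_S^2\le\frac{M_S}{K_S}\,\E\Tr(\pi^{R_S}\otimes\zeta)(H'_S)^2\le\frac{M_S}{K_S}\,\E\Tr\sigma H_S^2.
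\]
The last step is the Kadison--Schwarz inequality for the normalised partial trace.

The term indexed by $S$ in \eqref{eq:split} is therefore at most $2\Tr Y_S\varphi^{A_SZ}-2^{E_S-Q_S}\Tr\zeta Y_S^2$. Replacing $Y_S$ by its positive part can only increase this expression. That positive part is $2^{|S|}H''$ for some $0\le H''\le I$. Since $4^{|S|}\ge2^{|S|}$, the expression is at most $2^{|S|}\Psi_S(\varphi)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:code}}
\begin{proof}
\step{The Encoders}
Let $a_i=O_i\ket{\Omega_i}$. By Uhlmann's theorem there is a purification $b_i$ of $\pi^{R_iK'_i}$ on $R_iK'_iA'_iZ_i$ with
\[
\langle a_i|b_i\rangle\ge0,\qquad\norm{a_i-b_i}=B(O_i\rho^{A_i}O_i^\dagger,\pi).
\]
Sender $i$ prepares $b_i$ from $\Phi^{R_iM_i}\otimes\Phi^{K_iK'_i}$ by an isometry $M_iK_i\to A'_iZ_i$, and discards $Z_i$.

Put $\eta_i=\E\norm{a_i-b_i}^2=2-2\E\langle a_i|b_i\rangle\in[0,2]$. For a regular sender $\eta_i=0$. In general $\eta_i\le2\Psi(\rho^{A_i}\|I/D_i)$. This is Lemma~\ref{lem:dec} for one sender and trivial $Z$, with $(D_i,1)$ in place of $(M_i,K_i)$. The global state after the channel is $b=V_{\mathcal N}\bigotimes_ib_i$. By independence,
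\[
\E\norm{b-O\psi}^2=2-2\prod_i(1-\eta_i/2)\le\sum_i\eta_i.
\]

\step{The Decoder}
The marginal of $O\varphi$ on $RZ$ is $\mathcal T(\varphi^{AZ})$, and the receiver holds the remaining registers $K'C$. By Uhlmann's theorem there are an isometry $V^{K'C\to\hat MC'}$ and a vector $v^{C'Z}$ such that
\[
\norm{VO\varphi-\ket\Phi\otimes v}=B\big(\mathcal T(\varphi^{AZ}),\pi^R\otimes\varphi^Z\big).
\]
The receiver applies $V$ and discards $C'$. The square root of the error of this code is
\[
\norm{(I-\Phi)Vb}\le\norm{b-O\psi}+\norm{O(\psi-\varphi)}+B\big(\mathcal T(\varphi^{AZ}),\pi^R\otimes\varphi^Z\big).
\]

\step{Derandomisation}
We have $\E\norm{O(\psi-\varphi)}^2=\norm{\psi-\varphi}^2$. Take root mean squares in the last display, using Minkowski's inequality and Lemma~\ref{lem:dec}. Some choice of unitaries has error no larger than the mean error.
\end{proof}

\section{Spectrum Flattening}\label{sec:flat}
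\subsection{The QMAC}
For a given control state put
\[
L=\sum_{i=1}^k\log\big(1+\min\{E_i,\lceil\log|A_i|\rceil\}\big).
\]
Thus $L\le\sum_i\log(1+E_i)$, and $L=0$ in the unassisted case. The technical statement of this section is the following.

\begin{proposition}\label{prop:flat}
Fix a control state and an integer $\ell\ge2$ with $\eta=k2^{1-\ell}<1$. Let $\omega$ be a positive operator on $AC$, and for each pair let $\omega_{T,U}$ be another. Put
\[
\Xi=\sum_{(T,U)}\Big(B(\omega,\omega_{T,U})^2+2^{\,r(T,U)-I(T,U)_{\omega_{T,U}}+L+k(2\ell+1)}\Big).
\]
Then
\[
\sqrt{(1-\eta)\,\err(Q,E)}\le B(\rho^{AC},\omega)+\sqrt{56\cdot3^k\,\Xi}.
\]
\end{proposition}

We first deduce the main theorem.

\begin{theorem}\label{thm:main}
Let $\mathcal N$ be a finite dimensional QMAC with $k$ senders, let $Q_i,E_i$ be nonnegative integers, and let $0\le\epsilon<1$ and $0<\delta<1$.
\begin{enumerate}
\item[(a)] Suppose that a control state and an operator $\omega\ge0$ with $B(\rho^{AC},\omega)^2\le\epsilon$ satisfy
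\[
2Q_T+Q_U-E_U\le I(T,U)_\omega-L-4k\log(64k/\delta)
\]
for all pairs. Then $\err(Q,E)\le\epsilon+\delta$.
\item[(b)] Suppose that $\epsilon>0$ and that a control state satisfies
\[
2Q_T+Q_U-E_U\le I^\epsilon(T,U)-L-\log(1/\epsilon)-2k\log(16k)
\]
for all pairs. Then $\err(Q,E)\le224\cdot9^k\epsilon$.
\item[(c)] Suppose that $\err(Q,E)\le\epsilon$. Then there are a control state with $|A_i|=2^{Q_i+E_i}$ and an operator $\omega\ge0$ with $B(\rho^{AC},\omega)^2\le\epsilon$ such that, for all pairs,
\[
2Q_T+Q_U-E_U\le I(T,U)_\omega\le I^\epsilon(T,U).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Take $\omega_{T,U}=\omega$ and $\ell=\lceil\log(4k/\delta)\rceil$, so that $\eta\le\delta/2$. Since $2\ell+1\le2\log(k/\delta)+7$, we have
\[
4k\log(64k/\delta)\ge k(2\ell+1)+\log(56\cdot36\cdot9^k/\delta^2).
\]
Hence $56\cdot3^k\Xi\le(\delta/6)^2$, and
$\err\le(1-\eta)\err+\eta\le(\sqrt\epsilon+\delta/6)^2+\delta/2\le\epsilon+\delta$.

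(b) Take $\omega=\rho^{AC}$, let $\omega_{T,U}$ attain $I^\epsilon(T,U)$, and put $\ell=\lceil\log(4k)\rceil$. Then $\eta\le1/2$ and $2\ell+1\le2\log(16k)$. Thus $\Xi\le2\cdot3^k\epsilon$, which gives the claim.

(c) Take a code of error at most $\epsilon$. Put $A_i=R_iK'_i$ and let $\Omega_i$ be the state after encoding. Then $\rho^{A_i}=\pi$. The operator $\Lambda=\mathcal D^\dagger(\Phi)$ on $AC$ satisfies $0\le\Lambda\le I$ and $\Tr\Lambda\rho\ge1-\epsilon$. For $\omega=\Lambda\rho\Lambda$ we get $B(\rho,\omega)^2\le\norm{(I-\Lambda)\psi}^2\le\epsilon$. By Cauchy--Schwarz, every $\kappa\ge0$ satisfies
\begin{equation}\label{eq:test}
F(\Lambda\rho\Lambda,\kappa)^2=\norm{\kappa^{1/2}\Lambda\rho^{1/2}}_1^2\le\Tr\Lambda^2\kappa\le\Tr\Lambda\kappa.
\end{equation}
Now let $\kappa=\rho^{A_T}\otimes I^{A_U}\otimes\tau$. This is $D_U$ times a state in which $R_S$ is maximally mixed and independent of everything else. Decoding preserves that property, so the decoded state passes the test $\Phi^{R_S\hat M_S}$ with probability $M_S^{-2}$. Therefore $\Tr\Lambda\kappa\le D_U/M_S^2=2^{-r(T,U)}$.
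\end{proof}

\begin{corollary}\label{cor:ea}
Let $0<\epsilon<1/4$. Suppose that for every nonempty $S$,
\[
2Q_S\le D_H^\epsilon(\rho^{AC}\|\rho^{A_S}\otimes\rho^{A_{S^c}C})-\sum_i\log(1+\lceil\log|A_i|\rceil)-2\log(1/\epsilon)-2k\log(16k).
\]
Then $\err(Q,E)\le896\cdot9^k\epsilon$ once all the $E_i$ are sufficiently large.
\end{corollary}
\begin{proof}
We apply Theorem~\ref{thm:main}(b) with $4\epsilon$. Its inequalities with $U\ne\emptyset$ hold for large $E_i$. For the pair $(S,\emptyset)$, let $\Lambda$ be an optimal test for $D_H^\epsilon$, and let $\beta=2^{-D_H^\epsilon}$. The positive operator $X=\Tr_{A_S}[\rho^{A_S}\Lambda]$ has expectation $\beta$ in $\rho^{A_{S^c}C}$. Let $\Pi$ be its spectral projector for $[0,\beta/\epsilon]$. Markov's inequality gives $\norm{(I-\Pi)\psi}^2\le\epsilon$, so $\norm{\psi-\Pi\Lambda\psi}\le2\sqrt\epsilon$. By \eqref{eq:test},
\[
F(\Pi\Lambda\rho\Lambda\Pi,\rho^{A_S}\otimes\tau)^2\le\Tr X\Pi\tau\Pi\le\beta/\epsilon.
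\]
Thus $I^{4\epsilon}(S,\emptyset)\ge D_H^\epsilon-\log(1/\epsilon)$, which suffices.
\end{proof}

\subsection{The Flattening Operator}
We now modify the control state so that every sender becomes regular. Fix a sender and drop her index. Put $\theta=2^{-\ell}/D$. Discard the eigenvalues $\lambda\le2^{-\ell}/|A|$ of $\rho^A$, whose total weight is at most $2^{-\ell}$. Give each remaining eigenvalue a label
\[
t=\begin{cases}
0&\text{if }\lambda\le\theta,\\
\lceil\log(\lambda/\theta)\rceil&\text{if }\theta<\lambda\le1/M,\\
Q+E+\ell&\text{if }\lambda>1/M.
\end{cases}
\]
Call the last class \emph{heavy}. It can be nonempty only if $Q\ge1$, and then its label differs from all the others, which are at most $E+\ell$. In every case $\lambda\le2^t\theta$. In the middle case we also have $2^t\le2\lambda/\theta$.

Let $\nu$ be the number of labels that occur. Clearly $\nu\le E+\ell+2$. The label is constant on each interval $(2^{-j-1},2^{-j}]$, so also $\nu\le\lceil\log|A|\rceil+\ell$. As $\ell+2\le2^\ell$, restoring the indices gives
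\begin{equation}\label{eq:nu}
\prod_i\nu_i\le2^{L+k\ell}.
\end{equation}

Let $P_t$ be the spectral projector of $\rho^A$ for label $t$. Introduce registers $X,Y$, both isomorphic to $\bigoplus_t\mathbb C^{2^t}$. Let $\Phi_t$ be maximally entangled between their summands with label $t$, with marginal $\pi_t$. Define the contraction
\[
J=\sum_tP_t\otimes\ket{\Phi_t}^{XY}.
\]

\begin{lemma}\label{lem:flat}
There is an operator $0\le G\le I$ on $AX$ such that $G\Tr_Y[J\rho^AJ^\dagger]G$ has trace at least $1-2^{1-\ell}$, and all its nonzero eigenvalues have multiplicity divisible by $D$.
\end{lemma}
\begin{proof}
The operator $\Tr_Y[J\rho^AJ^\dagger]=\sum_tP_t\rho^A\otimes\pi_t$ has trace at least $1-2^{-\ell}$. Its eigenvalues, followed by zeros, are $\theta\ge\mu_1\ge\mu_2\ge\cdots$. Choose $G$ diagonal in a corresponding eigenbasis so that it lowers $\mu_j$ to $\mu_{D\lceil j/D\rceil}$. The multiplicities are then divisible by $D$. The new trace is $D\sum_{m\ge1}\mu_{mD}\ge\sum_{j>D}\mu_j$, so at most $D\theta=2^{-\ell}$ is lost.
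\end{proof}

\subsection{Proof of Proposition~\ref{prop:flat}}
\begin{proof}
Write $\alpha_{T,U}=B(\omega,\omega_{T,U})^2$ and $\beta_{T,U}=2^{-I(T,U)_{\omega_{T,U}}}$. Choose purifications $\varphi$ of $\omega$ and $\varphi_{T,U}$ of $\omega_{T,U}$ on $ACZ$ with
\[
\norm{\psi-\varphi}=B(\rho,\omega),\qquad\norm{\varphi-\varphi_{T,U}}^2=\alpha_{T,U}.
\]

\step{The New Control State}
Normalise $G_iJ_i\ket{\Omega_i}$, and regard it as a purified control state with reference $A_iX_i$, channel input $A'_i$ and purifying system $Z_iY_i$. All senders are regular by Lemma~\ref{lem:flat}. From now on $G$, $J$, $P_t$, $\Phi_t$ and $\pi_t$ denote tensor products over the senders, with $t=(t_1,\dots,t_k)$. Since $\rho^A$ is a product state, $p=\norm{GJ\psi}^2\ge1-\eta$. Apply Proposition~\ref{prop:code} to the new control state and the vector $GJ\varphi/\sqrt p$. Since $GJ$ is a contraction,
\begin{equation}\label{eq:red}
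\sqrt{p\,\err(Q,E)}\le B(\rho,\omega)+\Big(\sum_{S\ne\emptyset}2^{|S|}\Psi_S(GJ\varphi)\Big)^{1/2}.
\end{equation}
Here $\Psi_S$ refers to the systems $A_SX_S$ and $ZY$. It remains to prove that $\Psi_S(GJ\varphi)\le56\,\Xi$.

\step{An Approximating Vector}
Fix $S$. Call a label vector $t$ \emph{light} if $t_i$ is not heavy for any $i\in S$. For such $t$ put $T(t)=\{i\in S:t_i>0\}$ and $U(t)=S\setminus T(t)$. Define
\[
\chi=G\sum_{t\text{ light}}P_t\varphi_{T(t),U(t)}\otimes\ket{\Phi_t}.
\]
Let $P_i^*$ be the heavy projector of sender $i$. Orthogonality of the $P_t$ gives
\[
\norm{GJ\varphi-\chi}^2\le\sum_{T\subseteq S}\alpha_{T,S\setminus T}+\sum_{i\in S}\norm{P_i^*\varphi}^2.
\]
Apply Fact~\ref{fact:dual} to $v=(\rho^{A_i})^{1/2}\varphi_{\{i\},\emptyset}$ and trace out $Z$. This gives $v^{A_i}\le\beta_{\{i\},\emptyset}I$. The heavy eigenvalues exceed $1/M_i$, and there are at most $M_i$ of them. Hence
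\[
\norm{P_i^*\varphi_{\{i\},\emptyset}}^2\le M_i\norm{P_i^*v}^2\le M_i^2\beta_{\{i\},\emptyset}.
\]
It follows that $\norm{P_i^*\varphi}^2\le2\alpha_{\{i\},\emptyset}+2M_i^2\beta_{\{i\},\emptyset}$. Since $M_i^2=2^{r(\{i\},\emptyset)}$, we conclude that
\begin{equation}\label{eq:close}
\norm{GJ\varphi-\chi}^2\le3\,\Xi.
\end{equation}

\step{The Fidelity Estimate}
Abbreviate $\omega_T=\omega_{T,S\setminus T}$. The marginal of $\chi$ on $AXC$ is $NN^\dagger$, where
\[
N=G\sum_{t\text{ light}}P_t\,\omega_{T(t)}^{1/2}\otimes\pi_t^{1/2}.
\]
Let $\tau$ be a state on $A_{S^c}X_{S^c}C$ and put $\tau'=G_{S^c}\tau G_{S^c}$. The contraction $G_S$ commutes with $\tau$. The triangle inequality therefore gives
\begin{equation}\label{eq:tri}
F(\chi^{AXC},I\otimes\tau)=\norm{\tau^{1/2}N}_1\le\sum_{t\text{ light}}F\big(P_t\omega_{T(t)}P_t\otimes\pi_t,\ I^{A_SX_S}\otimes\tau'\big).
\end{equation}
Let $\bar\tau$ be the pinching of $\Tr_{X_{S^c}}\tau'$ by the label projectors of the senders in $S^c$. Then $\Tr\bar\tau\le1$, and $\kappa_T=\rho^{A_T}\otimes I^{A_{S\setminus T}}\otimes\bar\tau$ commutes with every $P_t$.

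Consider a term of \eqref{eq:tri} with $T(t)=T$. Its value is unchanged if we compress the second argument by $P_t$ and by the support projector of $\pi_t$ on $X_S$. The latter has rank $\prod_{i\in T}2^{t_i}$. Now trace out $X$. For $i\in T$, every eigenvalue $\lambda$ with label $t_i$ satisfies $2^{t_i}\le2\lambda/\theta_i$. By monotonicity of the fidelity, the term is at most
\[
\sqrt{c_T}\,F(P_t\omega_TP_t,P_t\kappa_TP_t)=\sqrt{c_T}\,\norm{P_t\kappa_T^{1/2}\omega_T^{1/2}}_1,\qquad c_T=\prod_{i\in T}\frac2{\theta_i}=2^{(\ell+1)|T|}D_T.
\]

For $n$ mutually orthogonal projectors and any operator $W$ we have $\sum_t\norm{P_tW}_1\le\sqrt n\norm W_1$. To see this, factor $W=W_1W_2$ with $\norm{W_1}_2\norm{W_2}_2=\norm W_1$ and apply Cauchy--Schwarz twice. Let $n_T$ count the light $t$ with $T(t)=T$, so that $\sum_Tn_T\le\prod_i\nu_i$. We obtain
\[
F(\chi^{AXC},I\otimes\tau)^2\le\Big(\sum_{T\subseteq S}\sqrt{n_Tc_T\beta_{T,S\setminus T}}\Big)^2\le\Big(\prod_i\nu_i\Big)\sum_{T\subseteq S}c_T\beta_{T,S\setminus T}.
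\]
Finally, $2^{Q_S-E_S}D_T=2^{r(T,S\setminus T)}$. Together with \eqref{eq:nu} this shows that
\begin{equation}\label{eq:fid}
2^{Q_S-E_S}\max_\tau F(\chi^{AXC},I\otimes\tau)^2\le\Xi.
\end{equation}

\step{Combining the Estimates}
Lemma~\ref{lem:psi}(b), \eqref{eq:close} and \eqref{eq:fid} give $\Psi_S(GJ\varphi)\le48\,\Xi+8\,\Xi$. Substitute this in \eqref{eq:red} and use $\sum_S2^{|S|}=3^k$.
\end{proof}

\subsection{The Logarithmic Term is Necessary}
\begin{proposition}\label{prop:example}
For every integer $q\ge1$ there are a one-sender channel, a pure control state and an integer $E$ with $\log(1+E)=q+O(\log(2q))$ such that
\[
I(\{1\},\emptyset)_\rho\ge2q,\qquad I(\emptyset,\{1\})_\rho\ge2q-E.
\]
Nevertheless, for all $Q$ and every number $E'$ of ebits, $\err(Q,E')\ge3/4-2^{q-2Q}$.

Consequently, for any constants $0\le c<1$ and $c'\ge0$, Theorem~\ref{thm:main}(a) and (b) fail if $L$ is replaced by $c\log(1+E)+c'$.
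\end{proposition}
\begin{proof}
Put $m=2^q$ and $b=16m^4$. In this proof $t$ ranges over $1,\dots,m$. Let $A'=\bigoplus_tA'_t$ and $C=\bigoplus_tC_t$, with $|A'_t|=b^t$ and $|C_t|=b^{m-t}$. The environment $Z$ has dimension $b^m$. For each $t$ identify it with $A'_t\otimes\bar C_t$, where $\bar C_t\cong C_t$. Define
\[
V_{\mathcal N}\ket x=\ket x\otimes\ket\Phi^{\bar C_tC_t}\qquad(x\in A'_t).
\]
This is an isometry because the $C_t$ are orthogonal. Take $A=\bigoplus_tA_t\cong A'$, the control state $m^{-1/2}\sum_t\ket\Phi^{A_tA'_t}$, and $E=m\log b+2q+1$.

\step{The information quantities}
We have $\rho^{AC}=b^{-m}\Lambda$, where $\Lambda=WW^\dagger$ is a projector, $W=m^{-1/2}\sum_tW_t$, and $W_t$ is a unitary from $\mathbb C^{b^m}$ onto $A_t\otimes C_t$. The state $\rho^A$ is block diagonal with blocks of weight $1/m$. Thus $\Tr\Lambda(\rho^A\otimes\tau)=m^{-2}$ for every state $\tau$, and \eqref{eq:test} gives the first inequality. The second follows from $F(\rho,I\otimes\tau)^2\le|A|\le2b^m$.

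\step{The error of any code}
Let $\sigma$ be the state of $RK'C$ before decoding, and let $\sigma_{tu}$ be its blocks with respect to $C=\bigoplus_tC_t$. Put $d=|RK'|$. The marginal on $RK'$ is $\pi$, so
\[
\sigma_{tt}=\sigma_t^{RK'}\otimes\pi^{C_t}\le\pi^{RK'}\otimes\pi^{C_t}.
\]
Each diagonal block therefore contributes at most $2^{-2Q}$ to the entanglement fidelity. For $t<u$, positivity gives $\sigma_{tu}=\sigma_{tt}^{1/2}X\sigma_{uu}^{1/2}$ with $X$ a contraction. Hence
\[
\norm{\sigma_{tu}}_1\le\norm{\sigma_{tt}}_\infty^{1/2}\norm{\sigma_{uu}^{1/2}}_1\le\sqrt{\frac{d|C_u|}{d|C_t|}}\le\frac1{4m^2}.
\]
All the off-diagonal blocks together contribute at most $1/4$. This proves the error bound.

For the last assertion fix $\epsilon$ and $\delta$ so that the error promised by the theorem is at most $1/2$. With the modified slack, its hypotheses hold for large $q$ with some $Q=(1-c/2)q-O(\log q)$. Then $q-2Q\to-\infty$, and the error exceeds $1/2$.
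\end{proof}

\section{Asymptotic IID Analysis}\label{sec:iid}
Fix rates $q_i,e_i\ge0$. Let $\err_n$ be the least error for $\mathcal N^{\otimes n}$ with $Q_i=\lfloor nq_i\rfloor$ and $E_i=\lfloor ne_i\rfloor$, and put $\mathsf E=\liminf_n-\frac1n\log\err_n$.

\begin{theorem}\label{thm:exp}
Fix a control state for one use of $\mathcal N$.
\begin{enumerate}
\item[(a)] With $\widetilde I_\alpha(T,U)=\min_\tau\widetilde D_\alpha(\rho^{AC}\|\rho^{A_T}\otimes I^{A_U}\otimes\tau)$,
\[
\mathsf E\ge\min_{(T,U)}\max_{0\le s\le1}s\big(\widetilde I_{1/(1+s)}(T,U)-2q_T-q_U+e_U\big).
\]
\item[(b)] Suppose that for each $i$, either $e_i=0$, or $\rho^{A_i}$ is the maximally mixed state of a register of at least $q_i+e_i$ qubits. With $I_\alpha(S)=\min_\tau D_\alpha(\rho^{AC}\|I^{A_S}\otimes\tau)$,
\[
\mathsf E\ge\min_{S\ne\emptyset}\max_{0\le s\le1}s\big(I_{1/(1+s)}(S)-q_S+e_S\big).
\]
\end{enumerate}
\end{theorem}
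\begin{proof}
We use the $n$-fold control state. By continuity it suffices to consider $0<s<1$.

(a) Restrict each $A_i$ to the support of $\rho^{A_i}$. Fix a pair and write $\widetilde I=\widetilde I_{1/(1+s)}(T,U)$, $r=2q_T+q_U-e_U$ and $\alpha=1/(1-s)$. By Fact~\ref{fact:renyi} there is a state $\sigma^Z$ such that $\kappa=(\rho^{A_T})^{-1}\otimes I^{A_U}\otimes\sigma$ satisfies $\widetilde D_\alpha(\psi^{A_SZ}\|\kappa)=-\widetilde I$.

For $\mu>0$ let $\Delta$ be the positive part of $(\psi^{A_SZ})^{\otimes n}-\mu\kappa^{\otimes n}$. Data processing for the measurement of its support gives $\Tr\Delta\le(\mu2^{n\widetilde I})^{1-\alpha}$. Lemma~\ref{lem:G} provides a vector within squared distance $\Tr\Delta$ of $\psi^{\otimes n}$ whose marginal on $A_S^nZ^n$ is at most $\mu\kappa^{\otimes n}$. Let $\omega_{T,U}$ be its marginal on $A^nC^n$. Multiplying the vector by $((\rho^{A_T})^{1/2})^{\otimes n}$ and using Fact~\ref{fact:dual} shows that $I(T,U)_{\omega_{T,U}}\ge-\log\mu$.

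Choose $\mu=2^{-n\widetilde I+n(\widetilde I-r)/\alpha}$. Apply Proposition~\ref{prop:flat} with $\omega=\rho^{\otimes n}$ and $\ell=\lceil\log(4k)\rceil$. This pair contributes at most $2^{-ns(\widetilde I-r)+O(\log n)}$ to $\Xi$.

(b) Apply Proposition~\ref{prop:code} with $\varphi=\psi^{\otimes n}$. Senders of the second kind are regular. If $e_i=0$, the encoding term of sender $i$ is at most $\Psi_{\{i\}}(\varphi)$, as one sees by restricting $H$ to act on $A_i^n$. Now use Lemma~\ref{lem:psi}(a) and the second identity in Fact~\ref{fact:renyi}.
\end{proof}

We finish with a family for which the exponent can be determined. Each sender has a qubit input, and
\[
\mathcal N(X)=\sum_{w\in\{0,1\}^k}p(w)V_wXV_w,\qquad V_w=\bigotimes_i\mathrm{diag}(1,(-1)^{w_i}),
\]
for an arbitrary distribution $p$. This family includes the collective phase flip channel of \cite{YHD}. For $0\le q_i\le1$ put
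\[
x_i=\min\{1-q_i+e_i,\ 2-2q_i\},\qquad g_S(s)=\log\sum_{w_{S^c}}\Big(\sum_{w_S}p(w)^{1/(1+s)}\Big)^{1+s}.
\]

\begin{theorem}\label{thm:phase}
For this channel,
\[
\mathsf E\ge\min_{S\ne\emptyset}\max_{0\le s\le1}\big(sx_S-g_S(s)\big).
\]
If the minimum is attained by a set $S$ with $x_S<g'_S(1)$, then $-\frac1n\log\err_n$ converges to the right-hand side.
\end{theorem}
\begin{proof}
Let sender $i$ use ebits at rate $\min\{e_i,1-q_i\}$, and take maximally entangled control states. Then $\rho^{AC}$ is a mixture of products of Bell states with weights $p(w)$. The Sibson identity \cite{Tom} reads $I_\alpha(S)=\frac\alpha{\alpha-1}\log\Tr(\Tr_{A_S}\rho^\alpha)^{1/\alpha}$. It gives $sI_{1/(1+s)}(S)=s|S|-g_S(s)$, so the lower bound follows from Theorem~\ref{thm:exp}(b).

For the converse take any code, and let $f(w^n)\in[0,1]$ be its entanglement fidelity when the flip pattern is $w^n$. Fix $w^n_{S^c}$ and average uniformly over $w_S^n$. This completely dephases the inputs of the senders in $S$. The state before decoding is a product over senders, and for $i\in S$ the factor is
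\[
\sum_{y\in\{0,1\}^n}\sigma_y^{R_iK'_i}\otimes\ket y\bra y,\qquad\sum_y\sigma_y=\pi.
\]
We have both $\sigma_y\le\pi$ and $\sigma_y\le\Tr[\sigma_y]I$. So this factor is at most $I^{R_i}\otimes\xi_i$ for some $\xi_i\ge0$ of trace $\min\{2^n/M_i,K_i\}$. The averaged fidelity is therefore at most $\prod_{i\in S}\Tr\xi_i/M_i$. In other words,
\[
\sum_{w_S^n}f(w^n)\le2^{nx_S+O(1)}\quad\text{for every }w^n_{S^c}.
\]

The rest is the sphere packing argument for source coding with side information \cite{Gal}. Let $p'$ be supported within the support of $p$, with $H_{p'}(w_S|w_{S^c})>x_S$. Take types with the same support converging to $p'$. The average of $f$ over their type classes tends to zero by the last display. Hence $\err_n\ge2^{-nD(p'\|p)-o(n)}$.

The tilted distribution
\[
p_s(w)\propto p(w)^{1/(1+s)}\Big(\sum_{w'_S}p(w'_S,w_{S^c})^{1/(1+s)}\Big)^s
\]
has conditional entropy $g_S'(s)$ and satisfies $D(p_s\|p)=sg'_S(s)-g_S(s)$. Let $s^*$ be the largest maximiser of the concave function $sx_S-g_S(s)$ on $[0,1]$. If $x_S<g'_S(1)$, then $s^*<1$ and $g'_S(s)>x_S$ for $s>s^*$. Also, either $s^*=0$ or $g'_S(s^*)=x_S$. Taking $p'=p_s$ and letting $s\downarrow s^*$ gives $\limsup_n-\frac1n\log\err_n\le s^*x_S-g_S(s^*)$.
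\end{proof}

\section{Conclusion}
We have given one-shot inner and outer bounds for the QMAC with limited entanglement that agree up to logarithmic terms, for any fixed number of senders and at any error level. The outer bound involves a union over control states, so it does not give a single-letter capacity formula. We have not tried to optimise the dependence on $k$. It also remains open whether the sandwiched divergence in Theorem~\ref{thm:exp}(a) can be replaced by the Petz divergence for every control state.

\begin{thebibliography}{99}
\bibitem{Ahl} R. Ahlswede. Multi-way communication channels. In \emph{Proc. 2nd Int. Symp. Inf. Theory}, 1971.
\bibitem{Liao} H. Liao. \emph{Multiple access channels}. PhD thesis, University of Hawaii, 1972.
\bibitem{YHD} J. Yard, P. Hayden and I. Devetak. Capacity theorems for quantum multiple-access channels: classical-quantum and quantum-quantum capacity regions. \emph{IEEE Trans. Inf. Theory} 54, 2008.
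\bibitem{HDW} M.-H. Hsieh, I. Devetak and A. Winter. Entanglement-assisted capacity of quantum multiple-access channels. arXiv:quant-ph/0511228.
\bibitem{Dup} F. Dupuis. The decoupling approach to quantum information theory. arXiv:1004.1641.
\bibitem{CNS} S. Chakraborty, A. Nema and P. Sen. Novel one-shot inner bounds for unassisted fully quantum channels via rate splitting. arXiv:2102.01766.
\bibitem{CW} P. Colomer and A. Winter. Decoupling by local random unitaries without simultaneous smoothing, and applications to multi-user quantum information tasks. arXiv:2304.12114.
\bibitem{CGB} H.-C. Cheng, L. Gao and M. Berta. Quantum broadcast channel simulation via multipartite convex splitting. arXiv:2304.12056.
\bibitem{Sen24} P. Sen. Fully smooth one shot multipartite covering and decoupling of quantum states via telescoping. arXiv:2410.17893.
\bibitem{Col} B. Collins. The failure of simultaneous quantum typicality. arXiv:2609.25726.
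\bibitem{Sen18} P. Sen. Unions, intersections and a one-shot quantum joint typicality lemma. \emph{S\=adhan\=a} 46, 2021.
\bibitem{Wil} M. M. Wilde. Quantum simultaneous decoding via pretty-good measurements of tilted states. arXiv:2610.15955.
\bibitem{BCY} M. Berta, H.-C. Cheng and Y. Yao. Tight any-shot quantum decoupling. arXiv:2602.17430.
\bibitem{Che} H.-C. Cheng. Quantum communication: a discrimination approach. arXiv:2610.40358.
\bibitem{RT} B. Regula and M. Tomamichel. Rethinking quantum smooth entropies: tight one-shot analysis of quantum privacy amplification. arXiv:2603.04493.
\bibitem{SGG} P. Shteyner, R. Gangwar and G. Gour. Exact $\chi^2$ identities for quantum decoupling and convex splitting. arXiv:2612.23159.
\bibitem{BCR} M. Berta, M. Christandl and R. Renner. The quantum reverse Shannon theorem based on one-shot information theory. \emph{Commun. Math. Phys.} 306, 2011.
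\bibitem{AJ} A. Anshu and R. Jain. Efficient methods for one-shot quantum communication. arXiv:1809.07056.
\bibitem{MW} W. Matthews and S. Wehner. Finite blocklength converse bounds for quantum channels. \emph{IEEE Trans. Inf. Theory} 60, 2014.
\bibitem{BDHSW} C. H. Bennett, I. Devetak, A. W. Harrow, P. W. Shor and A. Winter. The quantum reverse Shannon theorem and resource tradeoffs for simulating quantum channels. \emph{IEEE Trans. Inf. Theory} 60, 2014.
\bibitem{Tom} M. Tomamichel. \emph{Quantum Information Processing with Finite Resources}. Springer, 2016.
\bibitem{FC} C. A. Fuchs and C. M. Caves. Mathematical techniques for quantum communication theory. \emph{Open Syst. Inf. Dyn.} 3, 1995.
\bibitem{KRS} R. K\"onig, R. Renner and C. Schaffner. The operational meaning of min- and max-entropy. \emph{IEEE Trans. Inf. Theory} 55, 2009.
\bibitem{HT} M. Hayashi and M. Tomamichel. Correlation detection and an operational interpretation of the R\'enyi mutual information. \emph{J. Math. Phys.} 57, 2016.
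\bibitem{DR} N. Datta and R. Renner. Smooth entropies and the quantum information spectrum. \emph{IEEE Trans. Inf. Theory} 55, 2009.
\bibitem{Gal} R. G. Gallager. Source coding with side information and universal coding. MIT LIDS report P-937, 1976.
\end{thebibliography}

\appendix
\section{Appendix}
\begin{proof}[Proof of Lemma~\ref{lem:G}]
The first two claims follow from $\sigma\le\sigma+\Delta$. For the third,
\[
\norm{(I-G)v}^2\le\Tr(I-G)(\sigma+\Delta)(I-G)^\dagger=\norm{(\sigma+\Delta)^{1/2}-\sigma^{1/2}}_2^2\le\Tr\Delta.
\]
The last step uses $\Tr\sigma^{1/2}(\sigma+\Delta)^{1/2}\ge\Tr\sigma$, which holds by operator monotonicity of the square root.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:psi}]
(a) Measure $\rho$ and $\sigma$ in an eigenbasis of $H$, obtaining weights $p_x,q_x$. For $0\le h\le1$,
\[
2ph-qh^2\le\min\{2p,p^2/q\}\le2p^{1+s}q^{-s}.
\]
Sum over $x$ and apply data processing.

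(b) Put $\zeta=\varphi^Z$, $\Delta=(\varphi-\chi)^Z$ and $\beta=\max_\tau F(\chi^{XY},I\otimes\tau)^2$. Then $\chi^Z\le2(\zeta+\Delta)$. Let $G=\zeta^{1/2}(\zeta+\Delta)^{-1/2}$ and $v=G\chi$. Lemma~\ref{lem:G} gives $v^Z\le2\zeta$ and
\[
\norm{\varphi-v}\le\norm{(I-G)\varphi}+\norm{G(\varphi-\chi)}\le2\norm{\varphi-\chi}.
\]
By Fact~\ref{fact:dual}, and because $G$ is a contraction on $Z$, we have $v^{XZ}\le I\otimes\sigma$ for some $\sigma$ with $\Tr\sigma\le\beta$. Consequently,
\[
\norm{\zeta^{-1/4}v^{XZ}\zeta^{-1/4}}_2^2\le\Tr\sigma\,\zeta^{-1/2}v^Z\zeta^{-1/2}\le2\beta.
\]
Let $0\le H\le I$ act on $XZ$ and put $y=\Tr(I\otimes\zeta)H^2$. Cauchy--Schwarz gives first $\norm{\zeta^{1/4}H\zeta^{1/4}}_2^2\le y$, and then $\Tr v^{XZ}H\le\sqrt{2\beta y}$. Also $\Tr\varphi^{XZ}H\le2\Tr v^{XZ}H+2\norm{\varphi-v}^2$. Therefore
\[
2\Tr\varphi^{XZ}H-\frac y\gamma\le16\norm{\varphi-\chi}^2+4\sqrt{2\beta y}-\frac y\gamma\le16\norm{\varphi-\chi}^2+8\gamma\beta.\qedhere
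\]
\end{proof}

\end{document}
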